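# How far can a random interest rate cancel the risk premium? Sharp rates for monotone mean-variance problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the robust control problem of Chen, Hua and Luo, in which the interest rate is random and has finite BMO norm. Keeping the risk premium fixed, we ask how small the optimal squared Sharpe ratio can be made by a rate of norm at most $a$. Let the premium be a bounded smooth function of a uniformly elliptic factor with bounded coefficients. If the premium has supremum $\ell_T>0$ at the horizon, the infimum is $\exp(-(1+o(1))a^2/\ell_T^2)$ as $a\to\infty$. If it vanishes at the horizon, the decay is at least doubly exponential. For periodic coefficients the infimum is then either zero for large $a$, or equal to $\exp(-\exp((1+o(1))a^2/(2\mathfrak m^2)))$. Here $\mathfrak m$ is the uniform distance from the premium to gradient fields, and it is given by a Mañé critical value. The results are applied to portfolio selection with deterministic premia and with one stochastic factor.

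**MSC-classification**: 91G10, 93E20, 60H30, 60G44.

## 1 Introduction

The continuous-time mean-variance (MV) problem was solved by Zhou and Li [17] for deterministic coefficients, and by Lim and Zhou [10] for bounded random coefficients in a complete market. Maccheroni et al. [13] introduced monotone mean-variance (MMV) preferences to repair the lack of monotonicity of the MV criterion. The two criteria lead to the same portfolio in many continuous models; see Trybuła and Zawisza [15], Strub and Li [14], and Hu, Shi and Xu [5]. Černý, Ruf and Schweizer [2] solved the MMV problem for independent returns with zero interest rate, and showed that the global squared monotone Sharpe ratio is obtained by compounding the local one.

Chen, Hua and Luo [3] allowed a random interest rate $A$ that need only have a finite BMO norm. They obtained the optimal value $xh_0+(Y_0-1)/(2\theta)$, where $h$ and $Y$ solve two backward stochastic differential equations (BSDEs). The number $Y_0-1$ is the largest squared Sharpe ratio over the whole period. With a deterministic rate it is positive unless the risk premium $\lambda$ vanishes identically. With a random rate, the accumulated interest can offset the noise in the state price density, and $Y_0-1$ can be small, or even zero. The degenerate case is excluded in [10] by a feasibility condition. The proof of [3, Theorem 4.1] uses $Y_0>1$, although only $Y\geqslant1$ is established there.

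In this paper, we ask how much of a given premium a rate of given size can cancel. That is, we study
$$\mathcal V(a)=\inf\{Y_0-1:\ \|A\|_{\mathrm{BMO}_2}\leqslant a\}.$$
Let $\lambda_t=\ell(t,F_t)$, where $F$ is a uniformly elliptic factor with bounded drift and volatility $\Sigma$, and where $\ell,\Sigma$ are bounded with bounded derivatives. The rate may depend on the whole Brownian path. Put
$$\ell_T=\|\ell(T,\cdot)\|_\infty,\qquad \mathfrak m=\sup_{t\in[0,T]}\ \inf_{f\in C_b^2}\|\ell(t,\cdot)-\Sigma'\nabla f\|_\infty .$$
For periodic $\ell$ and $\Sigma$ we prove that there are exactly three regimes as $a\to\infty$:

1. If $\ell_T>0$, then $\log(1/\mathcal V(a))\sim a^2/\ell_T^2$.
2. If $\ell_T=0$ and $\mathfrak m>0$, then $\log\log(1/\mathcal V(a))\sim a^2/(2\mathfrak m^2)$.
3. If $\ell_T=\mathfrak m=0$, then a bounded rate gives $Y_0=1$.

The first statement does not need periodicity. Without periodicity we also prove doubly exponential bounds and a necessary gradient condition for $Y_0=1$. The bounds match for deterministic premia, and for a one-factor model whose premium has limits at infinity.

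The closest earlier results concern the representation of an Itô integral as a Lebesgue integral of an adapted process. Lü, Yong and Zhang [12] proved that an integrable representation always exists. Bank, Soner and Voß [1, Lemma 5.4] proved that a square-integrable one exists if and only if $\int_0^T\mathbb E|\lambda_t|^2(T-t)^{-1}dt<\infty$. Their criterion separates the first regime from the other two. The second regime is invisible to it: there a square-integrable rate cancels the premium exactly, but no rate in the class of [3] does. Worst-case interest rates in a bounded interval were considered for expected utility by Lin and Riedel [11]. To the best of our knowledge, $\mathcal V$ has not been studied before.

Our upper bounds combine the Brownian bridge drift used in [1, 12] with the drift of Knight's taboo process [8] and a reflection. Our lower bounds use a change of measure which moves the factor along a fixed path at a speed governed by $|A|$. They rely on a reverse Hölder inequality with an exponent of the optimal order, the martingale counterpart of results in [16, 6]. The min-max formula behind $\mathfrak m$ comes from Contreras, Iturriaga, Paternain and Paternain [4].

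Section 2 formulates the problem. Section 3 gives the basic estimates and the exponential regime. Section 4 relates the other regimes to a deterministic control problem. Section 5 contains applications to portfolio selection.

## 2 Formulation of the problem

Let $W$ be an $n$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)_{t\leqslant T}$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. All processes are progressively measurable, and a prime denotes transposition. We use the $\mathrm{BMO}_2$ norm
$$\|\varphi\|_*=\sup_\tau\Big\|\mathbb E_\tau\int_\tau^T|\varphi_s|^2ds\Big\|_\infty^{1/2},$$
where $\tau$ runs over stopping times. If $\|\varphi\|_*<\infty$, then $\mathcal E(\int\varphi'dW)$ is a uniformly integrable martingale, and the energy inequalities $\mathbb E(\int_0^T|\varphi|^2dt)^j\leqslant j!\,\|\varphi\|_*^{2j}$ hold for $j\in\mathbb N$; see [7, Chapter 2]. We write $\operatorname{osc}\xi=\sup_{s,t\leqslant T}|\xi_t-\xi_s|$.

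Following [3], consider the state equation
$$dX_t=(A_tX_t+u_t'B_t)dt+(X_tC_t'+u_t'D_t)dW_t,\qquad X_0=x,$$
and the robust control problem
$$\sup_u\inf_\eta\ \mathbb E\Big[\Lambda_T^\eta\Big(X_T^u+\frac1{2\theta}(\Lambda_T^\eta-1)\Big)\Big].\tag{2.1}$$
Here $\theta>0$, the control $u$ is square integrable, and $\Lambda^\eta=\mathcal E(\int\eta'dW)$ is a square-integrable martingale.

**Assumption (A)** $\|A\|_*<\infty$. The $\mathbb R^n$-valued processes $B,C$ and the $\mathbb R^{n\times n}$-valued process $D$ are bounded, and $DD'$ is uniformly positive definite.

This assumption is in force throughout. Put $\lambda=D^{-1}B$. By [3, Lemmas 3.1 and 3.2], the BSDEs
$$dh=\big[(\lambda'C-A)h+\lambda'L+|L|^2/h\big]dt+L'dW,\qquad h_T=1,$$
$$dY=\big[-|\phi|^2Y+2\phi'Z\big]dt+Z'dW,\qquad Y_T=1,\qquad \phi:=\lambda+L/h,$$
have unique solutions with $h,1/h,Y$ bounded and $\|L\|_*+\|Z\|_*<\infty$. Moreover $Y_0=\mathbb E[(\Lambda_T^{-\phi})^2]$. By [3, Theorem 3.3], the worst-case kernel is $\hat\eta=-\phi$ and the value of (2.1) is $xh_0+(Y_0-1)/(2\theta)$.

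We fix $B,C,D$ and define
$$\mathcal V(a)=\inf\{Y_0-1:\ \|A\|_*\leqslant a\}.$$
Thus $\mathcal V(a)/(2\theta)$ is the smallest optimal value at $x=0$ among these models. The investor knows which model has been chosen. The letter $K$ denotes constants that may change from line to line and never depend on $A$, $a$ or $\varepsilon$.

**Lemma 2.1.** *Put*
$$\alpha=A-\lambda'C+\tfrac12|\lambda|^2,\qquad \xi_t=\int_0^t\alpha_sds+\int_0^t\lambda_s'dW_s,\qquad z_t=\xi_t-\log h_0 .$$
*Then $\Lambda_T^{\hat\eta}=e^{-z_T}$ and*
$$Y_0-1=\mathbb E(e^{-z_T}-1)^2=\frac{\operatorname{Var}(e^{-\xi_T})}{(\mathbb Ee^{-\xi_T})^2}.\tag{2.2}$$

*Proof.* With $\psi=L/h$, Itô's formula gives
$$d\log h=(\lambda'C-A+\lambda'\psi+\tfrac12|\psi|^2)dt+\psi'dW.$$
Since $h_T=1$ and $\phi=\lambda+\psi$, we get $\int_0^T\phi'dW+\frac12\int_0^T|\phi|^2dt=z_T$. Now use $\mathbb E\Lambda_T^{\hat\eta}=1$ and $\mathbb E(\Lambda_T^{\hat\eta})^2=Y_0$. ∎

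The process $\alpha-A$ is fixed and bounded, so $\big|\|\alpha\|_*-\|A\|_*\big|\leqslant K$. Our asymptotic statements are unchanged if $a$ is shifted by a constant. In their proofs we therefore impose the constraint on $\alpha$ instead of $A$.

For the sharp results we use a factor model.

**Assumption (B)** $\lambda_t=\ell(t,F_t)$, where
$$dF_t=b_tdt+\Sigma(F_t)dW_t,\qquad F_0=y_0\in\mathbb R^d .$$
The process $b$ is bounded. The maps $\ell:[0,T]\times\mathbb R^d\to\mathbb R^n$ and $\Sigma:\mathbb R^d\to\mathbb R^{d\times n}$ are $C^1$ and bounded, with bounded derivatives. Moreover $\Sigma\Sigma'\geqslant\delta I$ for some $\delta>0$.

We write $\Sigma^+=\Sigma'(\Sigma\Sigma')^{-1}$, whose operator norm is at most $\delta^{-1/2}$, and $\ell_T=\|\ell(T,\cdot)\|_\infty$.

## 3 Minimal value of the robust control problem

### 3.1 Estimates for unbounded coefficients

The first lemma shows what a small value of $Y_0-1$ imposes on $\xi$. Set $K_0=2\sqrt{2(T+1)}$.

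**Lemma 3.1.** *Let $a\geqslant1$, $\|\alpha\|_*\leqslant a$, $0<\varepsilon\leqslant1/8$ and $Y_0-1\leqslant\varepsilon$. Then, for $\kappa\in(0,1)$, $\beta>0$ and $t\leqslant T$,*
$$\mathbb Ez_T^2\leqslant K_\kappa a^2\varepsilon^\kappa,\tag{3.1}$$
$$\frac{z_t^2}{T-t+\beta}+\mathbb E_t\int_t^T\frac{|\lambda_s|^2}{T-s+\beta}ds\leqslant a^2+\frac1\beta\mathbb E_tz_T^2,\tag{3.2}$$
$$\mathbb P(\operatorname{osc}\xi>K_0a)\leqslant Ka^2\sqrt\varepsilon .\tag{3.3}$$

*Proof.* Since $|e^{-z}-1|\geqslant\frac12(|z|\wedge1)$, (2.2) gives $\mathbb E(z_T^2\wedge1)\leqslant4\varepsilon$. In particular $\mathbb P(|z_T|>1)\leqslant4\varepsilon\leqslant\frac12$.

The energy inequalities give $\|\xi_T\|_{L^p}\leqslant K_pa$ for every finite $p$. On the event $\{|z_T|\leqslant1\}$ we have $|\log h_0|\leqslant1+|\xi_T|$, so $|\log h_0|\leqslant1+\sqrt2\|\xi_T\|_{L^2}$. Hence $\|z_T\|_{L^p}\leqslant K_pa$. By Hölder's inequality,
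$$\mathbb Ez_T^2\leqslant4\varepsilon+\|z_T\|_{L^{2/(1-\kappa)}}^2(4\varepsilon)^\kappa,$$
which proves (3.1).

The drift of $z_s^2/(T-s+\beta)$ equals
$$\Big(\alpha_s+\frac{z_s}{T-s+\beta}\Big)^2-\alpha_s^2+\frac{|\lambda_s|^2}{T-s+\beta}.$$
Its stochastic integral part is a martingale, because $\sup_s|z_s|\in L^2$ and $\lambda$ is bounded. Taking conditional expectations gives (3.2).

Take $\beta=1$ in (3.2). By continuity, $z_t^2\leqslant2(T+1)a^2$ for all $t$ on the event $\{\sup_t\mathbb E_tz_T^2\leqslant1\}$. Doob's inequality and (3.1) with $\kappa=\frac12$ give (3.3). ∎

The next lemma is a quantitative reverse Hölder inequality. The classical estimate [7, Theorem 3.1] would give $e^c$ in place of $e^{c/2}$, and this would lose the constant in our second regime. The sharp order is known for weights [16, 6]. We include a direct proof in the form that we need.

**Lemma 3.2.** *Let $\|\gamma\|_*^2\leqslant c$ and $d\mathbb Q=\mathcal E(\int\gamma'dW)_T\,d\mathbb P$. Then, for every $E\in\mathcal F_T$,*
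$$\mathbb P(E)\geqslant\big(\mathbb Q(E)/2\big)^{22(1+c)e^{c/2}} .$$

*Proof.* Put
$$\iota=\frac1{1+c},\qquad k=\frac12+\iota,\qquad p=1+\frac\iota4e^{-kc}.$$
Then $k-p^2/2\geqslant\iota/2$ and $p(p-1)\leqslant\frac\iota2e^{-kc}$.

Let $\Gamma=\mathcal E(\int\gamma'dW)$ and $N_t=\mathbb E_t\int_t^T|\gamma|^2ds\in[0,c]$. Write $dN=-|\gamma|^2dt+\psi'dW$. The drift of $\Gamma^p(2-e^{-kN})$, divided by $\Gamma^p$, is
$$\frac{p(p-1)}2|\gamma|^2(2-e^{-kN})+e^{-kN}\Big(-k|\gamma|^2-\frac{k^2}2|\psi|^2+pk\,\psi'\gamma\Big).$$
Maximizing over $\psi$ bounds it by
$$|\gamma|^2\big[p(p-1)-e^{-kc}(k-p^2/2)\big]\leqslant0 .$$
So this positive process is a supermartingale, and $\mathbb E\Gamma_T^p\leqslant2$. Hölder's inequality gives $\mathbb Q(E)\leqslant2\,\mathbb P(E)^{(p-1)/p}$. Finally $p/(p-1)\leqslant8(1+c)e^{kc}\leqslant22(1+c)e^{c/2}$. ∎

The third lemma constructs the rates used in all our upper bounds. In the scale $\sqrt{T-t}$, a reflected process with a steep restoring drift absorbs the noise. A second process removes the displacement caused by the reflection.

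**Lemma 3.3.** *Let $m>0$ and $\omega\in(0,1]$. Let $\nu$ be an $\mathbb R^n$-valued process with $|\nu_t|\leqslant\bar\nu(t)\leqslant m$, where $\bar\nu$ is deterministic. There is $K=K(m,\omega,T)$ such that, for every sufficiently small $\varepsilon>0$, some bounded process $\tilde\alpha$ satisfies*
$$\|\tilde\alpha\|_*\leqslant\Big((1+m^2\omega^2)\int_0^{T-\varepsilon}\frac{\bar\nu(t)^2}{T-t}dt+2m^2\log\log\frac1\varepsilon\Big)^{1/2}+K,\tag{3.4}$$
*and $\zeta=\int_0^\cdot\tilde\alpha\,dt+\int_0^\cdot\nu'dW$ satisfies*
$$\operatorname{Var}(e^{-\zeta_T})\leqslant K\varepsilon\,(\mathbb Ee^{-\zeta_T})^2.\tag{3.5}$$

*Proof.* **Step 1: Construction.** Put
$$q_t=(T-t)^{-1/2},\qquad g(w)=m^2\omega\tan(\omega w),\qquad \kappa=(1+m^2\omega^2)\log(1/\varepsilon).$$
Define $w_*\in(0,\pi/(2\omega))$ by $\omega\tan(\omega w_*)=\kappa$. On $[0,T-\varepsilon]$, let $R$ be the solution of the reflected equation in $[-w_*,w_*]$
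$$dR=-q^2\big(\tfrac12R+g(R)\big)dt+q\,\nu'dW-dk,\qquad R_0=0 .$$
Here $k=k^+-k^-$, and $k^\pm$ are continuous, nondecreasing, start from zero and increase only when $R=\pm w_*$. The drift is Lipschitz, the noise is additive and the Skorokhod map on an interval is Lipschitz [9]. Picard iteration therefore gives a unique adapted solution.

Write $|k|=k^++k^-$ and set
$$V_t=q_t^{-1}\int_0^tq_s\,dk_s,\qquad \vartheta=\inf\{t:|k|_t\geqslant1\}\wedge(T-\varepsilon),$$
$$\tilde\alpha=-q\,\big(R+g(R)+V\big)\mathbf 1_{[0,\vartheta]} .$$
We have $dV=-\frac12q^2V\,dt+dk$. Since $q$ is increasing, $|V|\leqslant1$ on $[0,\vartheta]$, so $\tilde\alpha$ is bounded. Itô's formula gives
$$\zeta_t=\sqrt{T-t}\,(R_t+V_t),\qquad t\leqslant\vartheta.\tag{3.6}$$

**Step 2: The norm of $\tilde\alpha$.** By Minkowski's inequality,
$$\Big(\int_0^\vartheta q_t^2V_t^2dt\Big)^{1/2}\leqslant\int_0^\vartheta q_s\sqrt{T-s}\,d|k|_s\leqslant1 .\tag{3.7}$$
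Let $U(w)=w^2-2m^2\log\cos(\omega w)\geqslant0$. Its first two derivatives are $2(w+g)$ and $2(1+m^2\omega^2+g^2/m^2)$. Hence the $dt$-coefficient of $U(R)$, increased by $q^2(R+g(R))^2$, equals
$$q^2\Big[-Rg(R)-\Big(1-\frac{|\nu|^2}{m^2}\Big)g(R)^2+(1+m^2\omega^2)|\nu|^2\Big]\leqslant(1+m^2\omega^2)q^2\bar\nu^2 .$$
The reflection can only decrease $U(R)$. Therefore, for every stopping time $\tau$,
$$\mathbb E_\tau\int_{\tau\wedge\vartheta}^\vartheta q^2(R+g(R))^2dt\leqslant U(w_*)+(1+m^2\omega^2)\int_0^{T-\varepsilon}q^2\bar\nu^2dt .$$
Also
$$U(w_*)=w_*^2+m^2\log(1+\kappa^2/\omega^2)\leqslant2m^2\log\log(1/\varepsilon)+K.$$
Together with (3.7), this proves (3.4).

**Step 3: The probability of stopping early.** Let $H(w)=1/\cos(\omega w)\geqslant1$. Its first two derivatives are $Hg/m^2$ and $H(\omega^2+2g^2/m^4)$. The $dt$-coefficient of $H(R)$ is thus
$$q^2H(R)\Big[-\frac{Rg(R)}{2m^2}-\Big(1-\frac{|\nu|^2}{m^2}\Big)\frac{g(R)^2}{m^2}+\frac{\omega^2|\nu|^2}2\Big]\leqslant\frac{m^2\omega^2}2q^2H(R).$$
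The reflection contributes $-\kappa H(R)\,d|k|$. It follows that
$$H(R_t)\exp\Big(\kappa|k|_t-\frac{m^2\omega^2}2\int_0^tq_s^2ds\Big)$$
is a supermartingale starting from 1. Consequently,
$$\mathbb P(\vartheta<T-\varepsilon)\leqslant e^{-\kappa}(T/\varepsilon)^{m^2\omega^2/2}\leqslant K\varepsilon,$$
and so $\mathbb E(T-\vartheta)\leqslant K\varepsilon$.

**Step 4: The terminal variance.** We have $\zeta_T=\zeta_\vartheta+\int_\vartheta^T\nu'dW$, and $|\zeta_\vartheta|\leqslant K\sqrt{T-\vartheta}$ by (3.6). Since $\nu$ is bounded, $\mathbb E_\vartheta\zeta_T^4\leqslant K(T-\vartheta)^2$ and $\mathbb E_\vartheta e^{4|\zeta_T|}\leqslant K$. Using $(e^{-z}-1)^2\leqslant z^2e^{2|z|}$ and the Cauchy–Schwarz inequality, we obtain
$$\mathbb E(e^{-\zeta_T}-1)^2\leqslant K\,\mathbb E(T-\vartheta)\leqslant K\varepsilon.$$
This gives (3.5) for small $\varepsilon$. ∎

### 3.2 Exponential decay

**Theorem 3.4.**

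*(i) If $|\lambda|\leqslant\bar\lambda$ for a constant $\bar\lambda>0$, then $\mathcal V(a)\leqslant\exp(-(1-o(1))a^2/\bar\lambda^2)$. If $|\lambda|\geqslant\underline\lambda>0$ on some interval $[t_0,T]$ with $t_0<T$, then $\mathcal V(a)\geqslant\exp(-(1+o(1))a^2/\underline\lambda^2)$.*

*(ii) Under assumption (B), if $\ell_T>0$, then $\mathcal V(a)>0$ for all $a$, and*
$$\lim_{a\to\infty}\frac1{a^2}\log\frac1{\mathcal V(a)}=\frac1{\ell_T^2}.$$

*Proof.* **Step 1: Upper bounds.** Suppose that $|\lambda_t|\leqslant\bar\nu(t)\leqslant m$ and $\limsup_{t\uparrow T}\bar\nu(t)^2<c$. Apply Lemma 3.3 with $\nu=\lambda$ and $\varepsilon=e^{-a^2/c}$. If $\omega$ is small enough, the right-hand side of (3.4) is at most $a$ for all large $a$. With $\alpha=\tilde\alpha$, (2.2) and (3.5) give $\mathcal V(a)\leqslant Ke^{-a^2/c}$. Take $\bar\nu=\bar\lambda$ for (i), and $\bar\nu(t)=\|\ell(t,\cdot)\|_\infty$ for (ii).

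**Step 2: Lower bounds.** Suppose that there are $c>0$, $t_0<T$ and $E\in\mathcal F_{t_0}$ with $\mathbb P(E)>0$ such that
$$\mathbb E_{t_0}|\lambda_s|^2\geqslant c\quad\text{on }E,\qquad s\in[t_0,T].\tag{3.8}$$
Let $\alpha,a,\varepsilon$ be as in Lemma 3.1. Use (3.2) with $t=t_0$ and $\beta=a^2\varepsilon^\kappa$, and average over $E$. By (3.1),
$$c\log\frac{T-t_0}{a^2\varepsilon^\kappa}\leqslant a^2+\frac{K_\kappa}{\mathbb P(E)} .$$
Hence $\mathcal V(a)>0$ and $\kappa\log(1/\mathcal V(a))\leqslant a^2/c+2\log a+K$. Letting $\kappa\uparrow1$, we obtain $\limsup a^{-2}\log(1/\mathcal V(a))\leqslant1/c$. For (i), take $E=\Omega$ and $c=\underline\lambda^2$.

For (ii), let $0<c<\ell_T^2$ and choose $y^*$ with $|\ell(T,y^*)|^2>c$. The function $|\ell|^2$ is Lipschitz, and $\mathbb E_{t_0}|F_s-F_{t_0}|\leqslant K\sqrt{T-t_0}$. So (3.8) holds with $E=\{|F_{t_0}-y^*|<\varrho\}$ if $\varrho$ and $T-t_0$ are small.

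It remains to see that $\mathbb P(E)>0$. For small $\Delta$, change the measure on $[t_0-\Delta,t_0]$ with the kernel $\Sigma^+(F_t)(y^*-F_{t_0-\Delta})/\Delta$, restricted to the event that $F_{t_0-\Delta}$ lies in a large fixed ball. This kernel is bounded. Under the new, equivalent measure, $F_{t_0}-y^*$ is of order $\sqrt\Delta$ in mean on that event. Thus $E$ has positive probability. ∎

## 4 Connection with a deterministic control problem

In this section assumption (B) holds. Put
$$\mathfrak m(t)=\inf_{f\in C_b^2(\mathbb R^d)}\|\ell(t,\cdot)-\Sigma'\nabla f\|_\infty,\qquad\mathfrak m=\sup_{t\in[0,T]}\mathfrak m(t).$$

A *path of length $S$ from $y$* is a pair $(p,v)$, where $v:[0,S]\to\mathbb R^n$ is Borel and
$$|v|\leqslant1,\qquad \dot p=\Sigma(p)v,\qquad p_0=y.$$
Its *gain* at the frozen time $t$ is $J_t=\int_0^S\ell(t,p_s)'v_s\,ds$. Let $G_t(S,y)$ be the supremum of $|J_t|$ over these paths, and put
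$$\mathfrak m_0=\sup_{t\in[0,T]}\ \liminf_{S\to\infty}\frac{G_t(S,y_0)}S .$$
The straight segment from $y$ to $\tilde y$ is a path of any length $S\geqslant|\tilde y-y|/\sqrt\delta$, with control $v=\Sigma^+(p)(\tilde y-y)/S$.

We call the coefficients *periodic* if $\ell$ and $\Sigma$ are periodic in $y$ with respect to a common lattice of full rank. In that case $\frac12\mathfrak m(t)^2$ is the Mañé critical value of the Hamiltonian $(y,\pi)\mapsto\frac12|\ell(t,y)-\Sigma(y)'\pi|^2$, in the min-max form of [4]. The next lemma is the standard duality argument for that value, adapted to our setting.

**Lemma 4.1.**

*(i) Let $m\geqslant0$ and $\sup_{S,y}(G_t(S,y)-mS)<\infty$. Then there is a bounded Lipschitz function $f$ with $|\ell(t,\cdot)-\Sigma'\nabla f|\leqslant m$ a.e.*

*(ii) $\mathfrak m_0\leqslant\mathfrak m$, with equality if the coefficients are periodic.*

*Proof.* (i) Let $\varphi(y)$ be the supremum of $J_t-mS$ over all paths from $y$, of any length $S\geqslant0$. This function is bounded. Concatenating paths gives
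$$\varphi(p_0)\geqslant J_t-mS+\varphi(p_S)$$
along every path. Straight segments show that $\varphi$ is Lipschitz. At a point of differentiability, take a constant control $v$ and let $S\downarrow0$. This gives $(\ell+\Sigma'\nabla\varphi)'v\leqslant m$ for all $|v|\leqslant1$. Take $f=-\varphi$.

(ii) For $f\in C_b^2$, every path satisfies $|J_t|\leqslant S\|\ell(t,\cdot)-\Sigma'\nabla f\|_\infty+2\|f\|_\infty$. Hence $\mathfrak m_0\leqslant\mathfrak m$.

The function $\bar G(S)=\sup_yG_t(S,y)$ is subadditive and bounded by $\|\ell\|_\infty S$. If $\bar G(S_1)\leqslant mS_1$ for one $S_1>0$, then $\bar G(S)-mS$ is bounded above. Mollifying the function from (i), and using that $\ell$ and $\Sigma$ are Lipschitz, we get $\mathfrak m(t)\leqslant m$. Thus $\bar G(S)\geqslant\mathfrak m(t)S$ for every $S$.

In the periodic case the supremum over $y$ can be restricted to a bounded set. Prefixing a segment from $y_0$ gives $G_t(S+K,y_0)\geqslant\mathfrak m(t)S-K$, so $\mathfrak m_0\geqslant\mathfrak m$. ∎

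The following lemma is the main step of the lower bound. It shows that no rate can prevent $\xi$ from following a path of large gain.

**Lemma 4.2.** *There is a constant $K_1$, depending only on the data in (B), with the following property. For every $t_0<T$ and $m>0$ there is $K$ such that, whenever $a,S\geqslant1$, $\|\alpha\|_*\leqslant a$ and*
$$G_{t_0}(S,y_0)\geqslant mS+K_0a+K_1(1+m),\tag{4.1}$$
*we have*
$$\mathbb P(\operatorname{osc}\xi>K_0a)\geqslant\exp\Big(-\exp\Big(\frac{a^2}{2m^2}+K(a+S)\Big)\Big).$$

*Proof.* **Step 1: The path.** Choose $\varrho>0$ with $\mathbb P(\sup_t|F_t-y_0|\leqslant\varrho)\geqslant\frac12$. Put
$$\Omega_0=\{|F_{t_0}-y_0|\leqslant\varrho\},\qquad S_0=\varrho/\sqrt\delta,\qquad\bar S=S_0+S,\qquad K_1=3+(1+\|\ell\|_\infty)S_0 .$$
On $\Omega_0$, follow the segment of length $S_0$ from $F_{t_0}$ to $y_0$. Then follow a deterministic path of length $S$ whose absolute gain is at least $G_{t_0}(S,y_0)-1$. Off $\Omega_0$, take $v=0$. This defines an $\mathcal F_{t_0}$-measurable path $(p,v)$ of length $\bar S$ from $F_{t_0}$. By (4.1),
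$$|J_{t_0}|\geqslant m\bar S+K_0a+2\quad\text{on }\Omega_0.\tag{4.2}$$

**Step 2: The change of measure.** Let $M=e^{K_2\bar S}$ and $\Delta=\bar S/M$. The constant $K_2$ is chosen below, large enough that $\Delta\leqslant T-t_0$. Define the clock
$$\tau_t=\int_{t_0}^t\Big(\frac{|\alpha_s|}m+M\Big)ds,$$
and let $\vartheta$ be the time at which it reaches $\bar S$. Then
$$\vartheta\leqslant t_0+\Delta,\qquad\int_{t_0}^\vartheta|\alpha_t|dt\leqslant m\bar S.\tag{4.3}$$
Put
$$\gamma^1_t=\frac{|\alpha_t|}m\,v_{\tau_t}\mathbf 1_{(t_0,\vartheta]}(t),\qquad\gamma^2_t=M\,v_{\tau_t}\mathbf 1_{(t_0,\vartheta]}(t).$$
Then $\|\gamma^1\|_*^2\leqslant a^2/m^2$ and $\int_0^T|\gamma^2|^2dt\leqslant M\bar S$.

Let $\mathbb Q_1$ and $\mathbb Q_2$ be the Girsanov transforms of $\mathbb P$ with kernels $\gamma^1$ and $\gamma^1+\gamma^2$. Both agree with $\mathbb P$ on $\mathcal F_{t_0}$. On $[t_0,\vartheta]$ we have
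$$dW=v_{\tau_t}d\tau_t+d\widetilde W,$$
where $\widetilde W$ is a $\mathbb Q_2$-Brownian motion.

**Step 3: A large oscillation under $\mathbb Q_2$.** Set
$$\Theta=\sup_{t_0\leqslant t\leqslant\vartheta}\Big(\Big|\int_{t_0}^tb\,ds+\int_{t_0}^t\Sigma(F)\,d\widetilde W\Big|+\Big|\int_{t_0}^t\lambda'd\widetilde W\Big|\Big).$$
By (4.3) and Doob's inequality, $\mathbb E^{\mathbb Q_2}\Theta\leqslant K_3\sqrt\Delta$, with $K_3$ depending only on the data. Hence the event $\Omega_1=\Omega_0\cap\{\Theta\leqslant4K_3\sqrt\Delta\}$ satisfies $\mathbb Q_2(\Omega_1)\geqslant\frac14$.

For $t\in[t_0,\vartheta]$,
$$F_t-p_{\tau_t}=\int_{t_0}^t\big(\Sigma(F_s)-\Sigma(p_{\tau_s})\big)v_{\tau_s}d\tau_s+\int_{t_0}^tb\,ds+\int_{t_0}^t\Sigma(F)\,d\widetilde W .$$
Gronwall's lemma with respect to $d\tau$ gives $|F_t-p_{\tau_t}|\leqslant\Theta e^{K\bar S}$. Moreover,
$$\xi_\vartheta-\xi_{t_0}=\int_{t_0}^\vartheta\alpha\,dt+\int_{t_0}^\vartheta\ell(t,F_t)'v_{\tau_t}d\tau_t+\int_{t_0}^\vartheta\lambda'd\widetilde W .$$
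The middle integral differs from $J_{t_0}$ by at most $K\bar S(\Delta+\Theta e^{K\bar S})$, where $K$ does not depend on $K_2$. Since $\Delta=\bar Se^{-K_2\bar S}$ and $\bar S\geqslant1$, we can fix $K_2$, independently of $a$ and $S$, such that
$$K\bar S(\Delta+\Theta e^{K\bar S})+\Theta\leqslant1\quad\text{on }\Omega_1.$$
By (4.2) and (4.3), $|\xi_\vartheta-\xi_{t_0}|\geqslant K_0a+1$ on $\Omega_1$.

**Step 4: Return to $\mathbb P$.** The bound on $\gamma^2$ gives $\mathbb E^{\mathbb Q_1}[(d\mathbb Q_2/d\mathbb Q_1)^2]\leqslant e^{M\bar S}$. By the Cauchy–Schwarz inequality, $\mathbb Q_1(\Omega_1)\geqslant e^{-M\bar S}/16$. Lemma 3.2 with $c=a^2/m^2$ now yields
$$-\log\mathbb P(\Omega_1)\leqslant22\,(M\bar S+\log32)\Big(1+\frac{a^2}{m^2}\Big)e^{a^2/(2m^2)}\leqslant\exp\Big(\frac{a^2}{2m^2}+K(a+S)\Big).\qquad∎$$

We can now treat premia that vanish at the horizon. For $f\in C_b^{1,2}([0,T]\times\mathbb R^d)$, let $\mathcal Df$ be the bounded process
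$$(\mathcal Df)_t=\Big(\partial_tf+b_t'\nabla f+\tfrac12\operatorname{tr}(\Sigma\Sigma'\nabla^2f)\Big)(t,F_t).$$
If $f(T,\cdot)=0$, Itô's formula gives
$$\int_0^T(\mathcal Df)_t\,dt+\int_0^T(\Sigma'\nabla f)(t,F_t)'dW_t=-f(0,y_0).\tag{4.4}$$

**Theorem 4.3.** *Under assumption (B), let $\ell_T=0$.*

*(i) For every $m>\mathfrak m$ and all large $a$, we have $\mathcal V(a)\leqslant\exp(-e^{a^2/(2m^2)})$.*

*(ii) For every $m\in(0,\mathfrak m_0)$ and all large $a$, we have $\mathcal V(a)\geqslant\exp(-e^{a^2/(2m^2)})$.*

*In particular, if $\mathfrak m_0=\mathfrak m>0$, then*
$$\lim_{a\to\infty}\frac1{a^2}\log\log\frac1{\mathcal V(a)}=\frac1{2\mathfrak m^2}.\tag{4.5}$$

*Proof.* (i) Fix $m_1\in(\mathfrak m,m)$. For each $t$ choose $f^t\in C_b^2$ with $\|\ell(t,\cdot)-\Sigma'\nabla f^t\|_\infty<m_1$, and take $f^T=0$. The same function works for all times in a neighbourhood of $t$. For $t<T$, we choose this neighbourhood so that its closure does not contain $T$. A finite partition of unity in time then gives $f\in C_b^{1,2}$ which vanishes near $T$ and satisfies $|\ell-\Sigma'\nabla f|\leqslant m_1$.

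Put $\nu_t=(\ell-\Sigma'\nabla f)(t,F_t)$. Since $\ell(T,\cdot)=0$,
$$|\nu_t|\leqslant\bar\nu(t):=\min\{m_1,K(T-t)\}.$$
The integral in (3.4) is therefore bounded uniformly in $\varepsilon$. Apply Lemma 3.3 with $m_1$, with $\omega=1$, and with $\varepsilon=\exp(-2e^{a^2/(2m^2)})$. Put $\alpha=\tilde\alpha+\mathcal Df$. Then $\|\alpha\|_*\leqslant am_1/m+K\leqslant a$ for large $a$.

By (4.4), $\xi_T=\zeta_T-f(0,y_0)$. So (2.2) and (3.5) give $Y_0-1\leqslant K\varepsilon\leqslant\sqrt\varepsilon$ for large $a$.

(ii) Fix $m<m_1<m_2<\mathfrak m_0$. Choose $t_0$ such that $G_{t_0}(S,y_0)\geqslant m_2S$ for all large $S$. Since $\ell_T=0$, we have $t_0<T$. Condition (4.1) then holds with $m_1$ in place of $m$ and $S=Ka$, for a suitable $K$ and all $a\geqslant1$.

Let $\|\alpha\|_*\leqslant a$ and $Y_0-1\leqslant\varepsilon\leqslant1/8$ with $\varepsilon>0$. Lemma 4.2 and (3.3) give
$$Ka^2\sqrt\varepsilon\geqslant\exp\big(-e^{a^2/(2m_1^2)+Ka}\big).$$
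Since $m_1>m$, this proves the claim. ∎

The same tools describe complete cancellation.

**Theorem 4.4.** *Let assumption (B) hold.*

*(i) If $\ell=\Sigma'\nabla f$ for some $f\in C_b^{1,2}$ with $f(T,\cdot)=0$, then the bounded coefficient $A=\mathcal Df+\lambda'C-\frac12|\lambda|^2$ gives $Y_0=1$.*

*(ii) If $Y_0=1$ for some $A$ with $\|A\|_*<\infty$, then $\ell_T=0$, and for every $t$ there is $f^t\in C_b^2$ with $\ell(t,\cdot)=\Sigma'\nabla f^t$.*

*Proof.* In (i), $\xi_T$ is constant by (4.4), so (2.2) applies.

In (ii), Theorem 3.4 gives $\ell_T=0$. Let $a=\max\{1,\|\alpha\|_*\}$. Letting $\varepsilon\downarrow0$ in (3.3) shows that $\operatorname{osc}\xi\leqslant K_0a$ a.s.

Fix $t<T$. If $G_t(S,y_0)\geqslant1+K_0a+2K_1$ for some $S\geqslant1$, then (4.1) holds with $m=1/S$, and Lemma 4.2 gives a contradiction. Hence $\sup_SG_t(S,y_0)<\infty$. Any path can be prefixed by a segment from $y_0$, so its gain is the difference of the gains of two paths from $y_0$. Therefore $\sup_{S,y}G_t(S,y)<\infty$.

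Lemma 4.1(i) with $m=0$ gives a bounded Lipschitz $f^t$ with $\ell(t,\cdot)=\Sigma'\nabla f^t$ a.e. Then $\nabla f^t=(\Sigma\Sigma')^{-1}\Sigma\,\ell(t,\cdot)$ a.e., and the right-hand side is in $C_b^1$. Thus $f^t\in C_b^2$. ∎

**Corollary 4.5.** *Suppose that assumption (B) holds and the coefficients are periodic. Exactly one of the following cases occurs.*

1. *$\ell_T>0$, and $\log(1/\mathcal V(a))\sim a^2/\ell_T^2$.*
2. *$\ell_T=0$ and $\mathfrak m>0$, and $\log\log(1/\mathcal V(a))\sim a^2/(2\mathfrak m^2)$.*
3. *$\ell_T=\mathfrak m=0$, and $Y_0=1$ for some bounded $A$.*

*Proof.* The first two cases follow from Theorem 3.4, Lemma 4.1(ii) and Theorem 4.3.

In the third case, put $\Psi=(\Sigma\Sigma')^{-1}\Sigma\ell$. For each $t$, the condition $\mathfrak m(t)=0$ implies that $\ell=\Sigma'\Psi$, and that $\Psi(t,\cdot)$ is a uniform limit of gradients of bounded functions. Hence $\Psi=\nabla f$, where
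$$f(t,y)=\int_0^1\Psi(t,sy)'y\,ds,$$
and $f(t,y)=o(|y|)$ as $|y|\to\infty$.

For a lattice vector $j$, the difference $f(t,y+j)-f(t,y)$ does not depend on $y$. By sublinearity it is zero. So $f$ is periodic, belongs to $C_b^{1,2}$ and vanishes at $T$. Theorem 4.4(i) applies. ∎

**Remark 4.6.** If $Y_0=1$, then $\phi=0$ and $hX^u$ is a martingale for every control $u$. All terminal states then have the same mean $h_0x$, and the efficient frontier is a single point. The conclusion of [3, Theorem 4.1] remains true, because the optimal terminal state $h_0x+(Y_0-\Lambda_T^{\hat\eta})/\theta$ is then constant. Its proof divides by $1-Y_0^{-1}$, so this case has to be treated separately.

## 5 Some applications

Consider the complete market of [3, Section 5.1], with interest rate $r$, excess returns $\mu$ and volatility matrix $\sigma$. The wealth satisfies
$$dX_t=(r_tX_t+\pi_t'\mu_t)dt+\pi_t'\sigma_tdW_t .$$
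Thus $A=r$, $C=0$ and $\lambda=\sigma^{-1}\mu$. The MV and MMV problems have the same value, and $\sqrt{Y_0-1}$ is the largest Sharpe ratio of a terminal wealth with zero initial cost. The smallest such ratio over all rates with $\|r\|_*\leqslant a$ is $\mathrm{SR}(a)=\sqrt{\mathcal V(a)}$.

### 5.1 Application to portfolio selection with a deterministic premium

**Corollary 5.1.** *Let $\lambda\not\equiv0$ be deterministic and $C^1$. Then $\mathrm{SR}(a)>0$ for every $a$. As $a\to\infty$,*
$$\log\frac1{\mathrm{SR}(a)}\sim\frac{a^2}{2|\lambda_T|^2}\quad\text{if }\lambda_T\neq0,\qquad\quad\log\log\frac1{\mathrm{SR}(a)}\sim\frac{a^2}{2\max_t|\lambda_t|^2}\quad\text{if }\lambda_T=0 .$$

*Proof.* Take $F=W$. Constant controls give $G_t(S,y)=|\lambda_t|S$, and $f=0$ gives $\mathfrak m(t)\leqslant|\lambda_t|$. So $\mathfrak m_0=\mathfrak m=\max_t|\lambda_t|$. Apply Theorems 3.4 and 4.3. ∎

**Remark 5.2.** These rates are specific to the BMO norm. If $\lambda_T=0$, then by [1, Lemma 5.4] a square-integrable rate makes $\xi_T$ constant.

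On the other hand, a uniform bound on the rate allows at most polynomial decay. Let $\lambda\ne0$ be constant, let $|\alpha|\leqslant M$, and suppose that $\Delta=|\lambda|^2/M^2\leqslant T$. The drift of $z$ over $[T-\Delta,T]$ is at most $|\lambda|\sqrt\Delta$ in absolute value. Its Brownian increment is independent of $z_{T-\Delta}$ and has standard deviation $|\lambda|\sqrt\Delta$. With $\mathcal N$ standard normal, (2.2) gives
$$Y_0-1\geqslant\tfrac14\,\mathbb P(|\mathcal N|\geqslant2)\min\{1,|\lambda|^4/M^2\}.$$

### 5.2 Application to portfolio selection with a stochastic factor

Let $n=2$ and $d=1$, and let the factor be driven by the first Brownian motion, so that $\Sigma(y)=(\varsigma(y),0)$ with $\varsigma\geqslant\sqrt\delta$. Write $\ell=(\ell_1,\ell_2)'$. No periodicity is assumed.

**Corollary 5.3.** *Suppose that assumption (B) holds, that $\ell_T=0$, and that the limits $\ell(t,\pm\infty)$ exist for every $t$. Then*
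$$\mathfrak m_0=\mathfrak m=\sup_{t\in[0,T]}\max\Big\{\sup_y|\ell_2(t,y)|,\ |\ell(t,-\infty)|,\ |\ell(t,+\infty)|\Big\}.$$
*If this number is positive, then (4.5) holds.*

*Proof.* Fix $t$. Take $f$ with derivative $\chi\ell_1/\varsigma$, where $0\leqslant\chi\leqslant1$ is smooth, compactly supported and equal to 1 on a large interval. Then $f\in C_b^2$ and
$$\ell-\Sigma'\nabla f=((1-\chi)\ell_1,\ell_2)'.$$
Enlarging the interval shows that $\mathfrak m(t)$ is at most the stated maximum.

Conversely, move to a point $y$ and then use $v=(0,1)'$. The path stays at $y$ and has absolute gain $|\ell_2(t,y)|$ per unit length. If $\ell_1(t,+\infty)\neq0$, use the constant control $v=\pm\ell(t,+\infty)/|\ell(t,+\infty)|$, with the sign that makes $v_1>0$. Then $p_s\to+\infty$ and $|J_t|/S\to|\ell(t,+\infty)|$. If $\ell_1(t,+\infty)=0$, the first term of the maximum already dominates $|\ell(t,+\infty)|$. The argument at $-\infty$ is the same. So $\mathfrak m_0$ is at least the stated number, and Lemma 4.1(ii) and Theorem 4.3 finish the proof. ∎

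Thus the premium on the factor's own noise enters the exponent only through its limits at infinity. The premium on the orthogonal noise enters through its supremum.

**Remark 5.4.** Let $n=d=1$, $F=W$ and $\lambda_t=(T-t)(c+\cos W_t)$. Then $\mathfrak m=T|c|$. For $c=0$, the bounded rate
$$r_t=r_0-\Big(1+\frac{T-t}2\Big)\sin W_t-\frac12(T-t)^2\cos^2W_t$$
gives $Y_0=1$ for any constant $r_0$, although $\lambda\neq0$ almost everywhere. The rate is positive if $r_0$ is large. For every $c\neq0$, no rate of finite BMO norm gives $Y_0=1$, and
$$\log\log\frac1{\mathrm{SR}(a)}\sim\frac{a^2}{2T^2c^2}.$$

**Remark 5.5.** For a general non-periodic factor with $\mathfrak m_0<\mathfrak m$, Theorem 4.3 does not determine the exact rate. Factors with unbounded drift are not covered by assumption (B). We leave these two cases open.
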